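# Minimax estimation error of the average treatment effect on the Besov space

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible learners are widely used to adjust for confounding, partly because they can fit functions that are smooth in some places and rough in others. However, the minimax theory of the average treatment effect under smoothness has been developed on Hölder spaces, where the optimal error is $n^{-1/2}+n^{-4s/(4s+d)}$. In this study, we determine the minimax exponent when the nuisance functions belong to a Besov space, for every smoothness $s$, integrability $p$ and dimension $d$. The exponent is $\min\{1/2,\ 4s/(4s+d),\ sp/d\}$. The third regime is new, and the error there is $n^{-sp/d}\exp(-\Theta(\sqrt{\log n}))$. It contains the Sobolev spaces with $s<d/4$, on which the Hölder rate is therefore unattainable even when the covariate density is known. We also find the threshold for root-$n$ estimation when the nuisance functions have different, location-dependent smoothness. Moreover, we show that in the new regime, with a known density, the overlap-weighted effect is polynomially easier to estimate than the average effect.

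## 1 Introduction

Estimating the effect of a treatment from observational data is a basic task in medicine and economics, and machine learning has become a standard tool for it (Chernozhukov et al., 2018). One observes $n$ independent copies of $(X,A,Y)$, where $X\in[0,1]^d$ is a covariate with density $f$, $A\in\{0,1\}$ is a treatment, and $Y\in[0,1]$ is an outcome. Let $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Without unmeasured confounding, the average treatment effect is
$$\tau=\int(\mu_1-\mu_0)f\,\mathrm dx .$$
The difficulty of estimating $\tau$ on a model $\mathcal P$ is measured by the minimax estimation error
$$R_n(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\big(\mathbb E_P(\hat\tau-\tau)^2\big)^{1/2}.$$

Previous studies analyzed this quantity on Hölder spaces. If $f,\pi,\mu_0,\mu_1$ have Hölder smoothness $s$, then $R_n\asymp n^{-1/2}+n^{-4s/(4s+d)}$. The lower bound is due to Robins et al. (2009), and it is attained by higher-order influence functions (Robins et al., 2008, 2017). Liu et al. (2017) showed that no smoothness of $f$ is needed when $s>d/4$.

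A Hölder condition imposes the same regularity everywhere. By contrast, the advantage of wavelet shrinkage and deep learning appears on Besov spaces with small $p$, whose elements can be very rough on a small set (Donoho and Johnstone, 1998; Suzuki, 2019). Kennedy et al. (2024) pointed to nuisance classes beyond Hölder spaces as an important direction for minimax causal inference. To our knowledge, $R_n$ has remained unknown on the Besov scale, including the Sobolev case $p=2$, $s<d/4$, and so has the general condition for root-$n$ estimation.

In this study, we determine the exponent of $R_n$ on the whole scale. Table 1 compares the results.

| Function class | Minimax estimation error | Author |
|---|---|---|
| Hölder ($p=\infty$) | $n^{-\min\{1/2,\ 4s/(4s+d)\}}$ | Robins et al. (2008, 2009, 2017) |
| Besov ($0<p\le\infty$) | $n^{-\min\{1/2,\ 4s/(4s+d),\ sp/d\}+o(1)}$ | This work |
| Sobolev $H^s$, $s<d/4$ | $n^{-2s/d}e^{-\Theta(\sqrt{\log n})}$ | This work |
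| Bounded variation, $d\ge3$ | $n^{-1/d}e^{-\Theta(\sqrt{\log n})}$ | This work |

*Table 1: Estimation error of the average treatment effect under strict overlap.*

Our contributions are the following.

- We derive lower and upper bounds with the same exponent for all $s,p,d$ (Theorem 4.1). They agree up to constants in the two classical regimes, and they identify the order $\sqrt{\log n}$ of the correction in the new regime. On the boundary of the new regime, they differ by at most $\log n$.
- We allow $\pi$ and $\mu_a$ to have different integrability and different smoothness functions $\alpha(x),\beta(x)$. We give an explicit index $\gamma(x)$ such that efficient estimation is possible if $\min_x\gamma(x)>d/2$ and root-$n$ estimation is impossible if $\min_x\gamma(x)<d/2$ (Theorem 5.1).
- When $f$ is known, we show that the overlap-weighted effect has a strictly better exponent than $\tau$ throughout the new regime (Theorem 6.1).

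## 2 Mathematical preparations

### 2.1 Notation

Let $\Omega=[0,1]^d$. We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_r$ for the $L_r(\Omega)$ norm, with the conventions $1/\infty=0$ and $p/0=\infty$. We fix $\kappa\in(0,1/4]$ and $\Lambda>0$, and we always assume
$$\kappa\le f\le1/\kappa,\qquad \kappa\le\pi\le1-\kappa .$$
The positive constants $c,C$, and those hidden in $\lesssim$, depend only on the fixed parameters of the model and may change from line to line. All statements are for sufficiently large $n$, which we may take to be even.

### 2.2 Besov space

Fix an integer $m_0$ larger than every smoothness exponent under consideration. Let $\Delta_h^{m_0}u(x)$ be the $m_0$-th difference of $u$ with step $h$, set to zero unless $x,x+m_0h\in\Omega$. We use the variable exponent seminorm in the form given by Tsuji and Suzuki (2021), with third index $\infty$.

**Definition 2.1.** For a continuous $s:\Omega\to(0,\infty)$ and $0<p\le\infty$, let
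$$|u|_{s,p}=\sup_{0<t\le1}\ \sup_{\|h\|_2\le t}\big\|t^{-s(\cdot)}\Delta_h^{m_0}u\big\|_p,\qquad U_p^s=\{u:\|u\|_\infty\le1/\kappa,\ |u|_{s,p}\le\Lambda\}.$$

For constant $s$, this is the usual seminorm of $B^s_{p,\infty}(\Omega)$. We consider two models.

- In $\mathcal P(s,p)$, the exponent $s$ is constant and $f,\pi,\mu_0,\mu_1\in U_p^s$.
- In $\mathcal P(\alpha,p;\beta,q)$, we have $\pi\in U_p^{\alpha}$ and $\mu_0,\mu_1\in U_q^{\beta}$. The exponents may vary with $x$, and no smoothness of $f$ is assumed.

The superscript "unif" denotes the submodel with $f\equiv1$.

**Definition 2.2.** For numbers $\alpha,\beta>0$, let
$$\gamma(\alpha,\beta)=\max\Big\{\alpha y+\beta z:\ 0\le y,z\le1,\ \frac yp+\frac zq\le1\Big\}=\min_{t\ge0}\Big\{t+\Big(\alpha-\frac tp\Big)_++\Big(\beta-\frac tq\Big)_+\Big\}.\tag{2.1}$$
The equality is linear programming duality. Let $\gamma^*(\alpha,\beta)$ be the same minimum restricted to $t\ge\alpha p$, with $\gamma^*=\infty$ if $p=\infty$.

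If $\alpha=\beta=s$ and $p=q$, then $\gamma=s\min\{p,2\}$ and $\gamma^*=sp$.

### 2.3 Approximation by piecewise polynomials

A *resolution* is a number $k=2^{jd}$ with $j\in\{0,1,\dots\}$. Let $\mathcal Q_k$ be the partition of $\Omega$ into $k$ dyadic cubes. Let $P_k$ be the $L_2$ projection onto the functions that are polynomials of degree at most $\ell$ on each cube. Its kernel $K_k(x,x')$ is bounded by $Ck$ and vanishes unless $x,x'$ lie in the same cube. Hence $P_k$ is uniformly bounded on $L_r$ for $1\le r\le\infty$.

We use the following consequence of the Whitney and Marchaud inequalities (see DeVore and Popov, 1988). For $1\le r\le\infty$ and a constant $0<s<\ell+1$,
$$\|u-P_ku\|_r\lesssim k^{-s/d}\big(\|u\|_r+|u|_{s,r}\big).\tag{2.2}$$

**Lemma 2.1.** *Let $s$ be constant and let $\ell$ be sufficiently large. Suppose that $u$ is a product of at most three elements of $U_p^s$, or that $u=1/g$ with $g\in U_p^s$ and $g\ge\kappa$. Then*
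$$\|u-P_ku\|_{p/y}\lesssim k^{-sy/d}\qquad(0\le y\le\min\{1,p\}).$$
*In particular, $\|u-P_ku\|_r^r\lesssim k^{-s\min\{p,r\}/d}$ for $1\le r<\infty$.*

**Proof.** The case $y=0$ is immediate. Since $P_k$ is a bounded projection, it suffices to find some piecewise polynomial with the stated error.

For $g\in U_p^s$, we have $\|\Delta_h^{m_0}g\|_{p/y}\le\|\Delta_h^{m_0}g\|_\infty^{1-y}\|\Delta_h^{m_0}g\|_p^y$, and thus $|g|_{sy,p/y}\lesssim1$. By (2.2), there is a uniformly bounded piecewise polynomial $\tilde g$ of degree $\lfloor s\rfloor$ with $\|g-\tilde g\|_{p/y}\lesssim k^{-sy/d}$. Multiplying such approximations proves the claim for products.

For the reciprocal, let $\bar g\ge\kappa$ be the cubewise mean of $g$, and fix an integer $m>s$. Then
$$\frac1g=\sum_{i<m}\frac{(\bar g-g)^i}{\bar g^{\,i+1}}+\frac{(\bar g-g)^m}{\bar g^{\,m}g}.$$
Replacing $g$ by $\tilde g$ in the sum gives a piecewise polynomial and changes the sum by $O(|g-\tilde g|)$. The last term has norm $O(\|g-\bar g\|_{mp/y}^m)$. This is $O(k^{-sy/d})$ by (2.2) with degree $0$ and smoothness $sy/m<1$.

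The final assertion follows by taking $y=\min\{1,p/r\}$. ∎

The same proof applies on a fixed dyadic cube $S$. There, a variable exponent may be replaced by $\min_S s$. From now on, $\ell$ is a sufficiently large constant.

## 3 Lower bound of estimation error

A function in $U_p^s$ may oscillate with constant amplitude at resolution $k$ on a set of measure $k^{-sp/d}$. When $k$ is somewhat larger than $n$, each cube contains few observations, so the data reveal only low-order moments of this oscillation. These moments do not determine $\tau$, which depends on $1/\pi$. The following lemma quantifies this argument.

**Lemma 3.1.** *Let $\alpha_0,\beta_0<m_0$ be constants such that $\alpha(\cdot)\le\alpha_0$ and $\beta(\cdot)\le\beta_0$ on a neighborhood in $\Omega$ of a closed dyadic cube $Q_0$. There exists $c_1\in(0,1/8]$ with the following property. Suppose that a resolution $k\ge n$, an integer $L\ge1$, $\varepsilon\in(0,1/2]$ and $a_1,a_2\in(0,1/8]$ satisfy*
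$$a_1\varepsilon^{1/p}k^{\alpha_0/d}\le c_1,\qquad a_2\varepsilon^{1/q}k^{\beta_0/d}\le c_1,\qquad n\varepsilon^2a_2^2\Big(\frac{4a_1^2n}{k}\Big)^L\le\frac1{320}.\tag{3.1}$$
*Then $R_n(\mathcal P^{\rm unif}(\alpha,p;\beta,q))\gtrsim n^{-1/2}+\varepsilon a_2(a_1/6)^L$.*

The proof is given in Appendix A.1.

**Theorem 3.1.** *Let $\alpha_0,\beta_0$ be as in Lemma 3.1, and put $\gamma=\gamma(\alpha_0,\beta_0)$ and $\gamma^*=\gamma^*(\alpha_0,\beta_0)$. Then*
$$R_n\big(\mathcal P^{\rm unif}(\alpha,p;\beta,q)\big)\gtrsim n^{-1/2}+n^{-2\gamma/(2\gamma+d)}+n^{-\gamma^*/d}e^{-C\sqrt{\log n}}.$$

**Proof.** For $t\ge0$, set
$$\varepsilon=\tfrac12k^{-t/d},\qquad a_1=c_1k^{-(\alpha_0-t/p)_+/d},\qquad a_2=c_1k^{-(\beta_0-t/q)_+/d}.$$
The first two conditions of (3.1) hold. The third holds for large $k$, which gives the term $n^{-1/2}$.

For the second term, we may assume $\gamma\le d/2$. Let $t$ attain the minimum in (2.1), let $L=1$, and let $k$ be the smallest resolution with $k\ge n^{2d/(2\gamma+d)}\ge n$. Then $\varepsilon a_1a_2=c_1^2k^{-\gamma/d}/2$. The left side of the third condition is $c_1^4n^2k^{-1-2\gamma/d}\le c_1^4<1/320$. Lemma 3.1 gives $R_n\gtrsim k^{-\gamma/d}\asymp n^{-2\gamma/(2\gamma+d)}$.

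For the third term, we may assume $p<\infty$. Let $t\ge\alpha_0p$ attain $\gamma^*$, so that $a_1=c_1$. Let $L=\lceil\sqrt{\log n}\rceil$, and let $k$ be the smallest resolution with $k\ge ne^{\sqrt{\log n}}$. Since $(n/k)^L\le1/n$, the third condition holds. Therefore
$$R_n\gtrsim k^{-\gamma^*/d}(c_1/6)^L\gtrsim n^{-\gamma^*/d}e^{-C\sqrt{\log n}}.\qquad∎$$

## 4 Upper bound of estimation error

### 4.1 Estimation of integral functionals

Let $(X_i,Z_i)$ be i.i.d., where $X$ has density $f$ and $Z\in\mathbb R^\nu$ is bounded. Put $u(x)=f(x)\mathbb E[Z\mid X=x]$, and suppose that $u$ takes values in a known compact convex set $\mathcal K$. We estimate $\int\Phi(u)$.

Because $u$ may be discontinuous, it cannot be estimated uniformly. We therefore expand $\Phi$ to high order in the estimation error of a projection of $u$, and to third order in the remainder of that projection.

For a batch of $N$ observations, let $\hat u_k=N^{-1}\sum_iZ_iK_k(\cdot,X_i)$. Let $\hat u_\infty$ be the measure that puts mass $Z_i/N$ at each $X_i$. Their means are $P_ku$ and $u\,\mathrm dx$. Fix resolutions $k_0\le k_2,k_3$ and a bounded function $\bar v$, and put
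$$v=P_{k_0}u,\qquad w=v-\bar v,\qquad \hat w=\hat u_{k_0}-\bar v,\qquad \hat\delta_k=\hat u_k-\hat u_{k_0}.$$

Consider a polynomial $F(x,z)=\sum_{m=0}^MF_m(x)[z^m]$, where $F_m(x)$ is a symmetric $m$-linear form and a power denotes repeated arguments. We define $\hat T=\sum_{m=0}^M\hat T_m$ by
$$\begin{aligned}\hat T_m=\int\Big\{&F_m[\hat w^m]+mF_m[\hat w^{m-1},\hat\delta_\infty]+\binom m2F_m[\hat w^{m-2},\hat\delta_{k_2},2\hat\delta_\infty-\hat\delta_{k_2}]\\&+\binom m3F_m[\hat w^{m-3},\hat\delta_{k_3},\hat\delta_{k_3},3\hat\delta_\infty-2\hat\delta_{k_3}]\Big\}.\end{aligned}\tag{4.1}$$
For each $m\ge1$, the second half of the sample is split into $m$ disjoint batches of size $\lfloor n/(2m)\rfloor$, and **the $b$-th argument of $F_m$ is computed from the $b$-th batch**. Terms with zero coefficient are omitted. Each product contains at most one measure, so the integral is well defined.

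The error is described by
$$V=\frac1n+\frac{k_2}{n^2}+\frac{k_3^2}{n^3},\qquad E=\|u-v\|_4^4+\|u-P_{k_2}u\|_2^2+\|u-v\|_3\|u-P_{k_3}u\|_3^2.$$

**Lemma 4.1.** *Fix $c_0,C_0>0$. The constants below do not depend on $\Phi$, $B$, $M$ or the resolutions.*

*(i) Let $\Phi$ be holomorphic on $\{z\in\mathbb C^\nu:\operatorname{dist}(z,\mathcal K)<c_0\}$, real at real points, and bounded by $B$. If $k_0\le n/\log^2n$, then $\int\Phi(u)$ can be estimated with root mean squared error $O(B(\sqrt V+E))$.*

*(ii) Let $\Phi$ be a real polynomial of degree $M\in[1,\log n]$ whose coefficients have absolute sum at most $C_0^M$. For every $k_0$, the functional $\int\Phi(u)$ can be estimated with root mean squared error at most $C^M\{(1+Mk_0/n)^{M/2}\sqrt V+E\}$.*

The proof, including the choice of $F$ and $\bar v$, is given in Appendix A.2.

### 4.2 Estimation error of the average treatment effect

**Theorem 4.1.** *Let $s>0$, $0<p\le\infty$ and $\rho=\min\{1/2,\ 4s/(4s+d)\}$. The following statements hold for both $\mathcal P(s,p)$ and $\mathcal P^{\rm unif}(s,p)$.*

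*(i) If $sp/d>\rho$, then $R_n\asymp n^{-\rho}$.*

*(ii) If $sp/d=\rho$, then $n^{-\rho}\lesssim R_n\lesssim n^{-\rho}(\log n)^{2\rho}$.*

*(iii) If $sp/d<\rho$, then*
$$n^{-sp/d}e^{-C\sqrt{\log n}}\lesssim R_n\lesssim n^{-sp/d}e^{-c\sqrt{\log n}}.$$

**Proof.** The lower bounds follow from Theorem 3.1 with $Q_0=\Omega$, since $\gamma\le2s$ and $\gamma^*=sp$.

For the upper bounds, it suffices by symmetry to estimate $\psi=\int\mu_1f$. Take $Z=(1,A,AY)$. Then
$$u=(f,\ f\pi,\ f\pi\mu_1),\qquad \psi=\int\Phi(u),\qquad \Phi(z)=z_1z_3/z_2.$$
We use $\mathcal K=[0,1/\kappa]\times[\kappa^2,1/\kappa]\times[0,1/\kappa]$ and $c_0=\kappa^2/2$.

Write $\sigma=s/d$ and $k_*=n^{2/(1+4\sigma)}$, so that $k_*^{-2\sigma}=\sqrt{k_*}/n\le n^{-\rho}$. Given $k_0\gtrsim n/\log^2n$, let $k_2$ and $k_3$ be the smallest resolutions not below $\max\{k_0,k_*\}$ and $\max\{k_0,\sqrt{nk_*}\}$, respectively. Lemma 2.1 bounds the three terms of $E$ as follows.

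- The first is $O(k_0^{-\sigma p}+k_0^{-4\sigma})$, and $k_0^{-4\sigma}\lesssim n^{-\rho}$ because $4\sigma>\rho$.
- The second is $O(k_0^{-\sigma p}+k_*^{-2\sigma})$.
- The third is $O(k_0^{-\sigma p})$ if $p<3$. If $p\ge3$, it is $O((k_0nk_*)^{-\sigma})=O(k_*^{-2\sigma})$, because $k_0n\ge k_*$ for large $n$.

Consequently,
$$E\lesssim k_0^{-\sigma p}+n^{-\rho},\qquad \sqrt V\lesssim(1+k_0/n)\,n^{-\rho}.\tag{4.2}$$
Lemma 4.1(i) with $k_0\asymp n/\log^2n$ gives the error $O(n^{-\rho}+(\log^2n/n)^{\sigma p})$. This proves (i) and (ii).

Now suppose that $\sigma p<\rho$. Put $h(z)=1-\kappa z_2$ and $L=\lfloor c_2\sqrt{\log n}\rfloor$, where $c_2>0$ is chosen below. We decompose
$$\Phi=\kappa z_1z_3\sum_{l<L}h^l+\Phi h^L$$
and estimate the two parts at different resolutions.

On the complex $c_0$-neighborhood of $\mathcal K$, we have $|h|\le1-\kappa^3/2$. By Lemma 4.1(i) with $k_0\asymp n/\log^2n$, the second part can be estimated with error
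$$O\big((1-\kappa^3/2)^L(\log^2n/n)^{\sigma p}\big)=O\big(n^{-\sigma p}e^{-c\sqrt{\log n}}\big).$$

The first part is a polynomial of degree $L+1$ whose coefficients have absolute sum at most $2^L$. We apply Lemma 4.1(ii) with $k_0\asymp ne^{\sqrt{\log n}}$. By (4.2), the error is at most
$$n^{-\rho+c_2/2+o(1)}+C^Ln^{-\sigma p}e^{-\sigma p\sqrt{\log n}}.$$
Choosing $c_2$ with $c_2<\rho-\sigma p$ and $c_2\log C<\sigma p/2$ proves (iii). ∎

**Remark 4.1.** For $s<d/4$, the Hölder exponent $4s/(4s+d)$ remains valid exactly when $p\ge4d/(4s+d)$. Thus it always holds for $p\ge4$ and always fails for $p\le2$.

**Remark 4.2.** The third Besov index does not affect Theorem 4.1. The upper bound transfers by inclusion. The functions in the lower bound have a single scale, and (A.1) bounds their $B^s_{p,q'}$ norms by the same quantity for every $q'$. Since $H^s=B^s_{2,2}$ and $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$, we obtain the last two rows of Table 1.

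## 5 Root-$n$ estimation with unequal and variable smoothness

On Hölder spaces, the smoothness of one nuisance function can compensate for the roughness of the other, and the threshold is $\alpha+\beta=d/2$. In this section, we determine how much of this compensation remains under spatial inhomogeneity. Let $\gamma_{\min}=\min_{x\in\Omega}\gamma(\alpha(x),\beta(x))$.

**Theorem 5.1.** *The following statements hold for both $\mathcal P(\alpha,p;\beta,q)$ and $\mathcal P^{\rm unif}(\alpha,p;\beta,q)$.*

*(i) If $\gamma_{\min}>d/2$, then $R_n\asymp n^{-1/2}$. Moreover, there is an estimator such that, under every distribution in the model,*
$$\hat\tau=\frac1n\sum_{i=1}^n\Big\{\mu_1(X_i)-\mu_0(X_i)+\frac{A_i(Y_i-\mu_1(X_i))}{\pi(X_i)}-\frac{(1-A_i)(Y_i-\mu_0(X_i))}{1-\pi(X_i)}\Big\}+o_P(n^{-1/2}).$$

*(ii) If $\gamma_{\min}<d/2$, then $R_n\gtrsim n^{-1/2+c}$ for some $c>0$.*

*(iii) If $\alpha,\beta$ are constant, then $R_n\lesssim n^{-1/2}+(\log^2n/n)^{\gamma/d}$. Suppose in addition that $p\le1$, or that $1/p+1/q\ge1$ and $\beta q\ge\alpha p$. Then $R_n=n^{-\min\{1/2,\,\gamma/d\}+o(1)}$.*

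The proof is given in Appendix A.3. The expansion in (i) attains the efficiency bound of Hahn (1998).

**Remark 5.1.** If $1/p+1/q\le1$, then $\gamma=\alpha+\beta$, and the compensation takes place pointwise. For example, let $\alpha(x)=\eta+dx_1/2$ and $\beta(x)=\eta+d(1-x_1)/2$. Efficient estimation is possible for every $\eta>0$, although each function has minimal smoothness $\eta$. In contrast, if $p=q=1$, then $\gamma=\max\{\alpha,\beta\}$, and the rougher function contributes nothing.

## 6 Comparison with the overlap-weighted effect

The overlap-weighted effect (Li et al., 2018) is
$$\tau_{\rm ow}=\frac{\int\pi(1-\pi)(\mu_1-\mu_0)f}{\int\pi(1-\pi)f}.$$
It is usually motivated by propensity scores close to $0$ or $1$. We show that it has an advantage even under strict overlap.

**Theorem 6.1.** *In $\mathcal P(s,p)$ with $f$ known, $\tau_{\rm ow}$ can be estimated with root mean squared error $O(n^{-1/2}+n^{-2\gamma/(2\gamma+d)})$, where $\gamma=s\min\{p,2\}$. If $sp/d<\rho$, this is polynomially smaller than $R_n(\mathcal P^{\rm unif}(s,p))$.*

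**Proof.** Take $Z=(A,Y)$, so that $u=(f\pi,\ f\pi\mu_1+f(1-\pi)\mu_0)$. The numerator equals $\mathbb E[AY]-\int u_1u_2/f$. We estimate the first term by its sample mean. For the second, we use the standard second-order estimator
$$\int f^{-1}\big(\hat u_{k,1}\hat u'_{\infty,2}+\hat u_{\infty,1}\hat u'_{k,2}-\hat u_{k,1}\hat u'_{k,2}\big),$$
where $\hat u$ and $\hat u'$ are computed from different halves of the sample.

Its bias is $-\int f^{-1}(u_1-P_ku_1)(u_2-P_ku_2)=O(k^{-\gamma/d})$ by Lemma 2.1. Its variance is $O(1/n+k/n^2)$ by Lemma A.1. We take $k\asymp n^{2d/(2\gamma+d)}$. The denominator is the case $Y=A$ and is at least $\kappa(1-\kappa)$. Clipping both estimates to their known ranges gives the bound for the ratio.

Finally, suppose that $sp/d<\rho$. If $p\ge2$, then $2\gamma/(2\gamma+d)\ge\rho>sp/d$. If $p<2$, then $\gamma=sp<d/2$, and hence $2\gamma/(2\gamma+d)>sp/d$. ∎

## Related work

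The elbow at $s=d/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Kerkyacharian and Picard (1996) attained the slow rate for smooth density functionals through a third-order expansion. The quadratic and cubic corrections in (4.1) follow this idea and that of Robins et al. (2008). The estimator in Theorem 5.1 is a local version of the empirical higher-order influence function estimator of Liu et al. (2017). McGrath and Mukherjee (2022) and McClean et al. (2024) analyzed simpler estimators of the expected conditional covariance, again on Hölder spaces.

For other nuisance classes, Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) proved the optimality of first-order estimators when only the errors of given pilot estimators are known. Their lower bounds do not impose smoothness. Bradic et al. (2019) found that, under approximate sparsity, root-$n$ estimation depends on the larger of two indices. The case $p=q=1$ in Remark 5.1 has the same form.

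Cai and Low (2005) found the threshold $sp=1/2$ for a quadratic functional on Besov balls with $p<2$ in the one-dimensional white noise model. Goldenshluger and Lepski (2022) studied norms of a density on Nikolskii classes. Theorems 4.1 and 6.1 show that, below the threshold, quadratic functionals do not predict the rate for $\tau$.

Moment matching and polynomial approximation are established tools for nonsmooth functionals (Lepski et al., 1999; Wu and Yang, 2016). Zeng et al. (2024) applied moment matching to treatment effects with discrete covariates. In our problem the integrand is analytic, and these tools are needed because the nuisance functions can have large oscillations on a small set. The localization of a variable exponent in Appendix A.1 is the argument of Lemma 3.1 in Tsuji and Suzuki (2021).

## Conclusion

We showed that the minimax exponent of the average treatment effect on the Besov space is $\min\{1/2,\ 4s/(4s+d),\ sp/d\}$. The third regime includes Sobolev and bounded variation classes of low smoothness, and it separates the average effect from the overlap-weighted effect. We also located the root-$n$ threshold for unequal and variable smoothness. We have not determined the logarithmic factors on the boundaries, the constant multiplying $\sqrt{\log n}$, or the slow rates for unequal smoothness outside the range of Theorem 5.1(iii).

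## A Proofs

### A.1 Proof of Lemma 3.1

The bound $R_n\gtrsim n^{-1/2}$ follows from the two-point method with the constant functions $\pi=\mu_0=1/2$ and $\mu_1=1/2\pm c/\sqrt n$. We prove the other term.

**The priors.** Fix a smooth $\omega$ with $0\le\omega\le1$, supported in $(0,1)^d$, that equals $1$ on a set of measure at least $1/2$. Let $\omega_Q$ be its rescaled copy on $Q\in\mathcal Q_k$. For the cubes $Q\subset Q_0$, draw independent $\xi_Q\sim\mathrm{Bernoulli}(\varepsilon)$ and $J_Q\sim\mathrm{Binomial}(L,1/2)$. The two priors, indexed by $\pm$, are given by
$$G_Q=\xi_Qa_1J_Q/L,\qquad W_Q=\pm\xi_Qa_2(-1)^{J_Q},$$
$$\pi=\frac12+\sum_QG_Q\omega_Q,\qquad \mu_1=\frac12+\frac1\pi\sum_QW_Q\omega_Q,\qquad \mu_0=\frac12.$$
The covariate is uniform and $Y$ is binary. Note that $\pi\in[1/2,5/8]$ and $\mu_1\in[1/4,3/4]$.

**Smoothness.** By Markov's inequality, $\sum_Q\xi_Q\le16\varepsilon k$ with probability at least $15/16$. On this event, for $\|h\|_2\le t$, the function $\Delta_h^{m_0}\pi$ is supported on a set of measure $O(\varepsilon)$ and is bounded by $Ca_1\min\{1,tk^{1/d}\}^{m_0}$. Hence
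$$\|\Delta_h^{m_0}\pi\|_p\lesssim a_1\varepsilon^{1/p}\min\{1,tk^{1/d}\}^{m_0}.\tag{A.1}$$
If $t$ is smaller than a constant, the support lies in the given neighborhood of $Q_0$, where $t^{-\alpha(x)}\le t^{-\alpha_0}$. For larger $t$, the weight $t^{-\alpha(x)}$ is bounded. Thus $|\pi|_{\alpha,p}\lesssim a_1\varepsilon^{1/p}k^{\alpha_0/d}$.

The derivatives of $\omega/(1/2+g\omega)$ up to order $m_0$ are bounded uniformly in $g\in[0,1/8]$. The same argument therefore gives $|\mu_1|_{\beta,q}\lesssim a_2\varepsilon^{1/q}k^{\beta_0/d}$. For small $c_1$, the distribution belongs to the model on this event.

**Separation.** We have $\tau=k^{-1}\sum_QW_QH(G_Q)$, where $H(g)=\int\omega/(1/2+g\omega)\le2$. For $g\in[0,1/8]$,
$$(-1)^LH^{(L)}(g)=L!\int\frac{\omega^{L+1}}{(1/2+g\omega)^{L+1}}\ge\frac{L!}2.$$
The mean value theorem for finite differences and $L!\ge(L/e)^L$ give
$$\mathbb E\big[(-1)^JH(a_1J/L)\big]=2^{-L}\sum_{j=0}^L\binom Lj(-1)^jH(a_1j/L)\ge\frac{L!}2\Big(\frac{a_1}{2L}\Big)^L\ge\frac12\Big(\frac{a_1}6\Big)^L.$$
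The prior means of $\tau$ are thus $\pm D$, where $D\gtrsim\varepsilon a_2(a_1/6)^L$. The prior variances are at most $4a_2^2/k\le1/(16n)$.

**Distance between the mixtures.** Let the reference law make $A$ and $Y$ independent fair bits. Put $S=2A-1$ and $S'=A(2Y-1)$. Under this law, $1,S,S'$ are orthogonal, $\mathbb ES^2=1$, and $\mathbb ES'^2=1/2$. Given $X\in Q$, the likelihood ratio of $(A,Y)$ is
$$1+2G_Q\omega_Q(X)S+4W_Q\omega_Q(X)S'.$$

Condition on $X_1,\dots,X_n$, whose law is the same under both priors. The mixtures then factor over the cubes. Let $p_\pm$ be the two factors for one cube. Since $p_\pm\ge1-\varepsilon\ge1/2$, we have $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac12\int(p_+-p_-)^2$. Moreover,
$$p_+-p_-=\sum_{I,I'}(\mathbb E_+-\mathbb E_-)\big[G_Q^{|I|}W_Q^{|I'|}\big]\prod_{i\in I}2\omega_Q(X_i)S_i\prod_{i\in I'}4\omega_Q(X_i)S_i',$$
where $I,I'$ are disjoint sets of indices of observations in $Q$. The summands are orthogonal.

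Write $l=|I|$ and $j=|I'|$. The moment difference vanishes if $j$ is even. It also vanishes if $l<L$, because then $\mathbb E[(-1)^JJ^l]=0$. Otherwise, its absolute value is at most $2\varepsilon a_1^la_2^j$.

With $\lambda=n/k\le1$, the expected number of pairs $(I,I')$ of sizes $(l,j)$ is at most $\lambda^{l+j}/(l!\,j!)$. By subadditivity, the squared Hellinger distance between the two mixtures is at most
$$2k\varepsilon^2\sum_{l\ge L}\frac{(4\lambda a_1^2)^l}{l!}\sum_{j\ge1}\frac{(8\lambda a_2^2)^j}{j!}\le20\,n\varepsilon^2a_2^2(4\lambda a_1^2)^L\le\frac1{16}.$$
Their total variation distance is therefore at most $1/4$.

**Conclusion.** If $D<2/\sqrt n$, the parametric bound suffices. Otherwise, Chebyshev's inequality shows that $\tau$ is within $D/2$ of its prior mean with probability at least $15/16$.

For any estimator, the test based on the sign of $\hat\tau$ errs with probability at least $3/8$ under one of the mixtures. Under that mixture, with probability at least $3/8-1/16-1/16=1/4$, the distribution belongs to the model and $|\hat\tau-\tau|\ge D/2$. Hence $R_n\ge D/4$. ∎

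### A.2 Proof of Lemma 4.1

We first bound the second moment of a centered product. Write $P_\infty u=u$.

**Lemma A.1.** *Let $j_1\le\dots\le j_m$ be resolutions, of which only $j_m$ may be infinite. Let $\chi_b$ be a coordinate of $\hat u_{j_b}-P_{j_b}u$, computed from the $b$-th of $m$ disjoint batches of size $N$. For every bounded measurable $H$,*
$$\mathbb E\Big(\int H\prod_{b=1}^m\chi_b\Big)^2\le C^m\|H\|_\infty^2\,\frac{j_1\cdots j_{m-1}}{N^m}.$$

**Proof.** Take one observation from each batch, and let $g=\int H(x)\prod_bZ_bK_{j_b}(x,X_b)\,\mathrm dx$. Here $Z_b$ is the relevant coordinate and $K_\infty$ is a point mass. The integral in the statement is the average, over all $N^m$ such tuples, of $g$ centered in every argument. Distinct tuples are uncorrelated, and centering is an orthogonal projection. The second moment is thus at most $N^{-m}\mathbb Eg^2$.

The partitions are nested. Hence $g=0$ unless, for every $b<m$, the point $X_b$ lies in the cube of $\mathcal Q_{j_b}$ containing $X_m$. This event has probability at most $\prod_{b<m}(\kappa j_b)^{-1}$. Since $\int|K_{j_m}(x,X_m)|\,\mathrm dx\le C$, we also have $|g|\le C^m\|H\|_\infty\prod_{b<m}j_b$. These two bounds prove the claim. ∎

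We now prove Lemma 4.1. Regard $\bar v$ and $F$ as fixed, and suppose that
$$|F_m(x)[z_1,\dots,z_m]|\le BC_1^m\prod_b|z_b|.\tag{A.2}$$

**The mean.** Put $\delta=u-v$ and $\delta_k=P_ku-v=P_k\delta$ for $k\ge k_0$. These functions are uniformly bounded, and $\|\delta_k\|_3\lesssim\|\delta\|_3$. Inside a symmetric form, we have the identities
$$\delta^2-\delta_k(2\delta-\delta_k)=(\delta-\delta_k)^2,\qquad \delta^3-\delta_k^2(3\delta-2\delta_k)=(\delta-\delta_k)^2(\delta+2\delta_k).$$
Also, $\sum_m\binom miF_m[w^{m-i},\cdot\,]=D^iF(x,w)/i!$, where $D$ acts on the second variable. By the independence of the batches,
$$\begin{aligned}\mathbb E\hat T=\int\Big\{&\sum_{i=0}^3\frac{D^iF(x,w)[\delta^i]}{i!}-\frac12D^2F(x,w)[(u-P_{k_2}u)^2]\\&-\frac16D^3F(x,w)[(u-P_{k_3}u)^2,\delta+2\delta_{k_3}]\Big\}.\end{aligned}\tag{A.3}$$

**The variance.** Let $\zeta=\|w\|_\infty+\sqrt{4Mk_0/n}$. In $\hat T_m$, the batch size satisfies $N\ge n/(4m)$, so $k_0/N\le\zeta^2$. Expand (4.1) into coordinates, and write each argument as its mean plus its centered part. Then $\hat T_m-\mathbb E\hat T_m$ is a sum of at most $C^m$ integrals of the form in Lemma A.1.

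Consider one such integral. Suppose that $m'$ factors $\hat w$ are replaced by their means and $m''$ are centered. Then $m-3\le m'+m''\le m$ and $\|H\|_\infty\le BC^m\zeta^{m'}$. There are two cases.

- If no other factor is centered, the second moment is at most $B^2C^m\zeta^{2(m'+m''-1)}/N$.
- Otherwise, we put the finest of the other centered factors last in Lemma A.1. Apart from it and the factors $\hat w$, there is at most one centered factor of resolution at most $k_2$, or at most two of resolution at most $k_3$. The second moment is at most $B^2C^m\zeta^{2(m'+m'')}(4m)^3V$, where we used $k_3/n^2\le V$.

Absorbing powers of $m$ into $C^m$, we obtain the following bounds on standard deviations for $m\ge1$:
$$\operatorname{sd}(\hat T_m)\le BC^m\max\{\zeta^{(m-4)_+},\zeta^m\}\sqrt V,\qquad \operatorname{sd}\Big(\int F_m[\hat w^m]\Big)\le\frac{BC^m\zeta^{m-1}}{\sqrt n}.\tag{A.4}$$

**Proof of (i).** Let $\bar v$ be $\hat u_{k_0}$ computed from the first half of the sample. In a bounded polynomial basis on each cube, each of its $O(k_0)$ coefficients is an average of variables whose magnitude and variance are $O(k_0)$. Bernstein's inequality and a union bound give
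$$\|w\|_\infty\lesssim\sqrt{k_0\log n/n}+k_0\log n/n\lesssim(\log n)^{-1/2}\tag{A.5}$$
with probability at least $1-1/n$. We clip the final estimator to $[-B,B]$, so the complementary event contributes at most $4B^2/n$ to the mean squared error. We condition on a first half that satisfies (A.5).

Let $M=\lceil\log n\rceil$ and $\Omega_0=\{x:\operatorname{dist}(\bar v(x),\mathcal K)\le c_0/4\}$, and define
$$F_m(x)=\mathbb 1_{\Omega_0}(x)\,D^m\Phi(\bar v(x))/m!.$$
Cauchy's estimates give (A.2) with $C_1=2\nu/c_0$. Since $\zeta\lesssim(\log n)^{-1/2}$, summing (A.4) over $m$ yields $\operatorname{sd}(\hat T)\lesssim B\sqrt V$.

For $x\in\Omega_0$ and $i\le3$,
$$\|D^iF(x,w)-D^i\Phi(v)\|\le B\sum_{m>M}m^3C_1^m\|w\|_\infty^{m-3}\lesssim B/n.\tag{A.6}$$
By convexity, the segment from $v(x)$ to $u(x)$ stays within $c_0/2$ of $\mathcal K$. On this segment, the derivatives of $\Phi$ up to order four are $O(B)$. Thus the sum in (A.3) differs from $\Phi(u)$ by $O(B|\delta|^4+B/n)$. By Hölder's inequality, the other two terms in (A.3) integrate to $O(BE)$.

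For $x\notin\Omega_0$, the integrand in (A.3) is zero. At such a point $|\delta(x)|\ge c_0/4-\|w\|_\infty\ge c_0/8$, so $|\Phi(u(x))|\lesssim B|\delta(x)|^4$. The total bias is therefore $O(B(E+1/n))$, which proves (i).

**Proof of (ii).** Take $\bar v=0$ and $F(x,z)=\Phi(z)$. Then $w=v$, and (A.2) holds with $B=C_0^M$ and $C_1=1$. On a fixed ball containing the values of $u$ and $v$, the derivatives of $\Phi$ up to order four are at most $C^M$. By (A.3) and Taylor's theorem, the bias is at most $C^ME$. Finally, $\zeta\le C(1+Mk_0/n)^{1/2}$, and (A.4) gives the stated bound on the standard deviation. ∎

### A.3 Proof of Theorem 5.1

As before, we estimate $\psi=\int\mu_1f$ and treat the control arm symmetrically. Let $k$ be the largest resolution with $k\le n/\log^2n$.

**Approximation of the functional.** Rescale a fixed orthonormal basis of the polynomials of degree at most $\ell$ to each cube. This gives a bounded vector $\phi(x)$ such that the average of $\phi\phi^\top$ over each cube is the identity. Let $v=(g_1,\Gamma,g_2)$ consist of the cubewise averages of
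$$(f\phi,\ \ f\pi\phi\phi^\top,\ \ f\pi\mu_1\phi).$$
Then $\kappa^2I\preceq\Gamma\preceq\kappa^{-1}I$.

Let $\Pi$ be the orthogonal projection onto the piecewise polynomials in $L_2(f\pi\,\mathrm dx)$. The lower bound on $\Gamma$ shows that $|\Pi g|$ is at most a constant times the cubewise average of $|g|$. Hence $\|g-\Pi g\|_r\lesssim\|g-P_kg\|_r$ for $1\le r\le\infty$, on any union of cubes. Furthermore,
$$\Pi\mu_1=\phi^\top\Gamma^{-1}g_2,\qquad \Pi(1/\pi)=\phi^\top\Gamma^{-1}g_1.$$

Put $\psi_k=\int f\,\Pi\mu_1$. By orthogonality,
$$\psi-\psi_k=\int\Big(\frac1\pi-P_k\frac1\pi\Big)(\mu_1-\Pi\mu_1)f\pi.$$
For constant exponents, let $(y,z)$ attain the maximum in (2.1). Hölder's inequality with exponents $p/y$ and $q/z$, together with Lemma 2.1, gives
$$|\psi-\psi_k|\lesssim k^{-\gamma/d}.\tag{A.7}$$

For variable exponents with $\gamma_{\min}>d/2$, uniform continuity provides a fixed dyadic partition such that $\gamma(\min_S\alpha,\min_S\beta)>d/2$ on each of its cubes $S$. Applying (A.7) on each $S$ gives $|\psi-\psi_k|=o(n^{-1/2})$, uniformly over the model.

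**Estimation of $\psi_k$.** We have $\psi_k=\int\Phi(v)$ with $\Phi(g_1,\Gamma,g_2)=g_1^\top\Gamma^{-1}g_2$. The function $v$ takes values in a fixed compact convex set $\mathcal K$, and $\Phi$ is holomorphic and bounded by a constant $B\ge2$ near $\mathcal K$.

We use the construction in the proof of Lemma 4.1(i), with projections of degree $0$, with $k_0=k$, and with
$$Z=\big(\phi(X),\ A\phi(X)\phi(X)^\top,\ AY\phi(X)\big).$$
We keep only the first term of (4.1), so that $\hat\psi=\sum_{m\le M}\int F_m[\hat w^m]$, clipped to $[-B,B]$.

On the event (A.5), we have $\Omega_0=\Omega$. By (A.6), the conditional mean before clipping is $\psi_k+O(1/n)$. By the second bound in (A.4), the conditional standard deviation is $O(n^{-1/2})$. Together with the bounds on $\psi-\psi_k$, this proves the upper bounds in (i) and (iii).

**Efficiency.** By (A.4), the terms with $m\ge2$ have total standard deviation $O(\zeta/\sqrt n)=o(n^{-1/2})$. Write $\bar v=(\bar g_1,\bar\Gamma,\bar g_2)$, and put $\bar\mu=\phi^\top\bar\Gamma^{-1}\bar g_2$ and $\bar a=\phi^\top\bar\Gamma^{-1}\bar g_1$. After centering, the term $m=1$ is the centered average, over the second half of the sample, of
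$$D\Phi(\bar v(X))[Z]=\bar\mu(X)+\bar a(X)A\,(Y-\bar\mu(X)).$$
By (A.5), $\bar\mu$ and $\bar a$ are bounded and are uniformly within $o(1)$ of $\Pi\mu_1$ and $\Pi(1/\pi)$. They therefore converge to $\mu_1$ and $1/\pi$ in $L_2$. Replacing them by these limits changes the centered average by $o_P(n^{-1/2})$.

The clipping is inactive with probability tending to one. Averaging $\hat\psi$ with the estimator obtained by exchanging the two halves, and subtracting the corresponding estimator for the control arm, proves the expansion in (i).

**Lower bounds.** The bound $R_n\gtrsim n^{-1/2}$ was shown in Appendix A.1. Suppose that $\gamma(\alpha(x_0),\beta(x_0))<d/2$. For small $\eta>0$, the constants $\alpha_0=\alpha(x_0)+\eta$ and $\beta_0=\beta(x_0)+\eta$ still satisfy $\gamma(\alpha_0,\beta_0)<d/2$. They dominate $\alpha(\cdot)$ and $\beta(\cdot)$ near a sufficiently small dyadic cube containing $x_0$. Theorem 3.1 then gives (ii).

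For (iii), first let $p<\infty$. Under either additional condition, the function minimized in (2.1) has slope $1-1/p-\mathbb 1\{t<\beta q\}/q\le0$ on $(0,\alpha p)$. Thus $\gamma^*=\gamma$, and Theorem 3.1 matches the exponent of the upper bound. The case $p=\infty$ does not occur, since $\beta q\ge\alpha p$ would force $q=\infty$, contradicting $1/p+1/q\ge1$. ∎
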